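\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}

\title{Overlapping Blocks: A Short Proof of the Efficient Representation
of Polynomials by Deep Networks with Rectified Power Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks with rectified power units (RePU) of power $s\ge2$ reproduce
polynomials exactly. The main theorem of the PowerNet paper of Li, Tang and Yu
states that degree $n$ can be reached with $\lceil\log_s n\rceil+2$ layers,
$\cO(n)$ nodes and $\cO(sn)$ nonzero weights. We prove it in about half a page
from one identity. A block of $2s+2$ nodes fed with $x^j$ and $x^{j+1}$ spans
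$x^{sj},\dots,x^{sj+s}$, so it can feed $s$ blocks of the same kind. The
resulting tree of blocks is the whole network, and no multiplication
sub-network is needed. The constants are explicit, and for $n\ge2$ the network
has $\lceil\log_s n\rceil+1$ layers, which is the least possible number.
\end{abstract}

\section{Introduction}

Many approximation theorems for deep neural networks are proved by replacing
the target function with polynomials and the polynomials with a network. For
rectified linear units (ReLU) the second step introduces an error, and
controlling it costs a logarithmic factor in the construction of Yarotsky
\cite{Yar}. This error disappears for the rectified power unit (RePU)
\begin{equation}
  \sigma_s(x)=\max\{0,x\}^s,\qquad s=2,3,\dots,
\end{equation}
and what remains is to find small exact representations.

Two classical constructions are very short. Horner's rule gives a network whose
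depth is proportional to the degree $n$. The method of Mhaskar \cite{Mha}
expands the polynomial in high powers of affine functions and computes each
power by a chain of nodes. Its depth is logarithmic, but for fixed $s$ its size
is of order $n\log n$. The later constructions of Shen, Jiao, Lin and Huang
\cite{SJLH} and of He, Mao and Xu \cite{HMX} follow these routes and have the
same costs. Hu and Xu \cite{HX} determine optimal depths in a different
setting, where the power of the activation may grow with the degree.

Li, Tang and Yu obtained logarithmic depth and linear size together, first for
$s=2$ \cite{LTY1} and then for every $s$ \cite{LTY2}; a Chebyshev variant is
given in \cite{TLY}. Their main result \cite[Theorem~2]{LTY2}, on which the
error bounds and multivariate results of that paper rest, is the following.
\begin{quote}\itshape
Every univariate polynomial of degree $n$ is the function of a $\sigma_s$
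network with at most $\lceil\log_s n\rceil+2$ layers, $\cO(n)$ nodes and
$\cO(sn)$ nonzero weights.
\end{quote}
Their proof evaluates the polynomial by a nested scheme in radix $s$. One
sub-network computes the powers $x^{s^k}$, a second computes their small
powers, and a third multiplies these into a list of partial sums. The
multiplication formula comes from a polarization identity. The first two stages
need their own constructions, and the weights are counted through
parallelizations and concatenations of the pieces.

In this paper we prove the theorem with one kind of block and one rule for
connecting blocks. The $s$-th powers of the binomials $x^{j+1}+tx^j$ span the
monomials with exponents in $[sj,sj+s]$. Neighbouring intervals of this form
share an endpoint, so any two consecutive exponents lie in a single one of them.
Each block can therefore be computed from a single block of the layer before.
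The complete proof consists of Lemma~\ref{lem:block} and
Theorem~\ref{thm:main}, and it assumes only that a Vandermonde matrix with
distinct nodes is invertible. It also saves one layer.

Several ingredients are known. The case $j=0$ of Lemma~\ref{lem:block} is
classical; see \cite{Mha} and \cite[Lemma~1]{LTY2}. Generating all monomials
level by level and combining them at the end is also a known strategy.
Opschoor, Petersen and Schwab \cite{OPS} use it for ReLU networks, with a binary
tree of approximate products, and our rule is a radix-$s$ relative of the
familiar recursion $x^{2j}=x^jx^j$, $x^{2j+1}=x^jx^{j+1}$. For the activation
$x^s$, layers as wide as the space of all polynomials of the current degree
appear in Kileel, Trager and Bruna \cite[Theorem~10]{KTB}. Those layers are
fully connected, which for fixed $s$ means order $n^2$ weights. What we add is
the choice of overlapping blocks, which makes such layers sparse and removes the
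products.

Section~2 contains the proof and its consequence for smooth functions. Section~3
applies the same blocks to several variables, and Section~4 is a summary.

\section{Approximation of univariate functions}

We use the network model of \cite{LTY2}. Throughout, $s\ge2$ is an integer and
$P_n$ is the space of real polynomials of degree at most $n$ in one variable.

\begin{definition}
A $\sigma_s$ network with $L$ layers is a sequence
$\Phi=((A_1,b_1),\dots,(A_L,b_L))$ with $A_k\in\R^{N_k\times N_{k-1}}$ and
$b_k\in\R^{N_k}$. It represents the map $z_0\mapsto z_L$ given by
\[
  z_k=\sigma_s(A_kz_{k-1}+b_k)\quad(1\le k<L),\qquad z_L=A_Lz_{L-1}+b_L,
\]
where $\sigma_s$ acts on each component. For $1\le k<L$, the components of
$z_k$ are the \emph{nodes} of the $k$-th \emph{hidden layer}. We write
$L(\Phi)=L$, $N(\Phi)$ for the total number of nodes, and $M(\Phi)$ for the
total number of nonzero entries of all $A_k$ and $b_k$.
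\end{definition}

\subsection{A basic property of RePU networks}

Fix distinct real numbers $t_0,\dots,t_s$, for example $t_i=i$.

\begin{definition}
For an integer $j\ge0$, the \emph{block} $B_j$ consists of the $2s+2$ functions
\[
  \sigma_s\bigl(\pm(x^{j+1}+t_ix^j)\bigr),\qquad i=0,\dots,s.
\]
\end{definition}

\begin{lemma}\label{lem:block}
The monomials $x^{sj},x^{sj+1},\dots,x^{sj+s}$ are linear combinations of the
functions in $B_j$.
\end{lemma}

\begin{proof}
The coefficient matrix $\bigl(\binom sk t_i^k\bigr)_{0\le i,k\le s}$ of the
polynomials $(x+t_i)^s$ is a Vandermonde matrix with rescaled columns, so these
polynomials form a basis of $P_s$. Write $x^r=\sum_i\lambda_{r,i}(x+t_i)^s$ and
multiply by $x^{sj}$:
\begin{equation}\label{eq:key}
  x^{sj+r}=\sum_{i=0}^s\lambda_{r,i}\,\bigl(x^{j+1}+t_ix^j\bigr)^s,
  \qquad r=0,\dots,s.
\end{equation}
Now use $y^s=\sigma_s(y)+(-1)^s\sigma_s(-y)$, which holds for all real $y$.
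\end{proof}

\subsection{Exact realization of polynomials with optimal depth}

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $m=\max\{1,\lceil\log_s n\rceil\}$. Every $p\in P_n$ is
represented exactly on $\R$ by a $\sigma_s$ network $\Phi$ with
\[
  L(\Phi)=m+1,\qquad N(\Phi)\le12\max\{n,s\},\qquad M(\Phi)\le42\,sn .
\]
The hidden layers do not depend on $p$.
\end{theorem}

\begin{proof}
1) \emph{Hidden layers.} For $k=1,\dots,m$, let the $k$-th hidden layer consist
of the blocks
\[
  B_j,\qquad 0\le j<n_k:=n/s^{m+1-k}.
\]
We check that each layer can be computed from the one before. Since
$0<n_1\le1$, the first layer is $B_0$, whose arguments $\pm(x+t_i)$ are affine
in the input. Let $B_j$ belong to layer $k\ge2$, and put $q=\lfloor j/s\rfloor$.
Then $q<n_k/s=n_{k-1}$, so $B_q$ belongs to layer $k-1$. Both $j$ and $j+1$ lie
in $[sq,sq+s]$. By Lemma~\ref{lem:block}, the arguments $\pm(x^{j+1}+t_ix^j)$
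of $B_j$ are linear combinations of the $2s+2$ nodes of $B_q$.

2) \emph{Output.} Layer $m$ contains $B_0,\dots,B_{\lceil n/s\rceil-1}$. By
Lemma~\ref{lem:block}, the span of its nodes contains $1,x,\dots,x^n$, and
hence $p$.

3) \emph{Size.} If $n\le s$ there is one block, so $N(\Phi)=2s+2\le3s$ and
$M(\Phi)\le3N(\Phi)\le9s$. If $n>s$, then $s(m-1)\le s^{m-1}<n$, so $sm<2n$ and
\[
  N(\Phi)=(2s+2)\sum_{k=1}^m\lceil n_k\rceil
  \le(2s+2)\Bigl(\frac{n}{s-1}+m\Bigr)\le6n+3sm\le12n .
\]
Each node has at most $2s+2$ nonzero incoming weights, its bias included, and
at most one weight to the output. Hence $M(\Phi)\le(2s+3)N(\Phi)\le42\,sn$.
\end{proof}

This proves \cite[Theorem~2]{LTY2}. As an example, take $s=3$ and $n=20$. The
first hidden layer is $B_0$, which spans the monomials up to $x^3$. The second
is $B_0,B_1,B_2$, which reaches $x^9$. Its three blocks feed $B_0,B_1,B_2$, then
$B_3,B_4,B_5$, and finally $B_6$ in the third layer, which reaches $x^{21}$.

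The remarks below comment on the statement and are not needed for its proof.

\begin{remark}
The depth is minimal for polynomials of exact degree $n\ge2$. As noted in
\cite[Remark~2]{LTY2}, a network with $h$ hidden layers represents a piecewise
polynomial of degree at most $s^h$. Thus $h\ge\lceil\log_s n\rceil$.
\end{remark}

\begin{remark}
Like that of \cite{LTY2}, the construction is explicit and solves no linear
system whose size grows with $n$. Let $j=sq+r$ with $0\le r<s$. By
\eqref{eq:key}, the weight from the node of $B_q$ with sign $\delta$ and shift
$t_l$ to the node of $B_j$ with sign $\varepsilon$ and shift $t_i$ is
\[
  \varepsilon\,\delta^s\,(\lambda_{r+1,l}+t_i\lambda_{r,l}).
\]
So all hidden weights come from one finite table, independent of $n$ and $p$.
Each output weight is a combination of at most $s+1$ coefficients of $p$, with
factors $\pm\lambda_{r,l}$.
\end{remark}

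\begin{remark}
For $n<s$ we use $2s+2$ nodes, and the proof in \cite{LTY2} uses $2s$. In this
range the constant in ``$\cO(n)$ nodes'' must depend on $s$, because every
$\sigma_s$ network $\Phi$ representing $x^2$ has $N(\Phi)\ge\sqrt{s-1}$. This
follows from the Wronskian argument known from Waring's problem for polynomials
\cite{NS}. On some interval each node of the last hidden layer is the $s$-th
power of a polynomial, so
\[
  x^2-c=\sum_{k=1}^K c_kf_k^s
\]
with constants $c,c_k$, polynomials $f_k$ and $1\le K\le N(\Phi)$. Choose such
an identity with $K$ minimal. Then $c_k\ne0$, $d_k:=\deg f_k\ge1$, and the
$f_k^s$ are linearly independent. We may assume that $K\le s$ and that $d_1$ is
the largest degree. The Wronskian of the $f_k^s$ is nonzero and divisible by
$\prod_kf_k^{s-K+1}$. Replacing $f_1^s$ by $x^2-c$ multiplies it by $c_1$, so
its degree is at most $2+s\sum_{k\ge2}d_k$. Comparing degrees gives
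$sd_1\le2+(K-1)Kd_1$, and hence $s\le K^2+1$.
\end{remark}

\subsection{Error bounds for univariate smooth functions}

As in \cite{LTY2}, every estimate for polynomial approximation now becomes an
estimate for networks. For example, let $\|\cdot\|_{a,b}$ be the $L^2$ norm on
$(-1,1)$ with weight $(1-x)^a(1+x)^b$, where $a,b>-1$, and let $\pi_n$ be the
corresponding orthogonal projection onto $P_n$. Let $k\ge1$ and suppose that
$\|u^{(l)}\|_{a+l,b+l}<\infty$ for $0\le l\le k$. By
\cite[Theorem~3.35]{STW},
\[
  \|u-\pi_nu\|_{a,b}\le C\,n^{-k}\,\|u^{(k)}\|_{a+k,b+k},\qquad n\ge k,
\]
with $C$ independent of $u$ and $n$. For $n\ge\max\{k,s\}$,
Theorem~\ref{thm:main} applied to $\pi_nu$ attains this error with
$\lceil\log_s n\rceil+1$ layers, at most $12n$ nodes and at most $42\,sn$
nonzero weights. Only the output layer depends on $u$.

\section{Realization of multivariate polynomials}

The last hidden layer in Theorem~\ref{thm:main} supplies all monomials at once.
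Several variables can therefore be treated side by side, without induction on
the dimension.

Let $d\ge2$, and let $\Lambda\subset\{0,1,2,\dots\}^d$ be finite and downward
closed, meaning that lowering a positive entry of a member gives another member.
Let $n\ge2$ be the largest entry that occurs in $\Lambda$, and let $\Lambda'$ be
the projection of $\Lambda$ onto the first $d-1$ coordinates. Unless stated
otherwise, implied constants in this section depend only on $d$.

\begin{theorem}\label{thm:multi}
Every polynomial $f=\sum_{\alpha\in\Lambda}a_\alpha x^\alpha$ is represented
exactly on $\R^d$ by a $\sigma_s$ network with
$\lceil\log_s n\rceil+\lceil\log_2d\rceil$ hidden layers,
$\cO(n+s|\Lambda'|)$ nodes and $\cO(s|\Lambda|+s^2|\Lambda'|)$ nonzero weights.
\end{theorem}

\begin{proof}
1) Since $\Lambda$ is downward closed, we can write
\begin{equation}\label{eq:split}
  f=\sum_{\alpha\in\Lambda'}
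    x_1^{\alpha_1}\cdots x_{d-1}^{\alpha_{d-1}}\,f_\alpha(x_d),
  \qquad f_\alpha\in P_{\nu_\alpha},\quad \nu_\alpha\le n,\quad
  \sum_{\alpha\in\Lambda'}(\nu_\alpha+1)=|\Lambda|.
\end{equation}
Take one copy of the hidden layers of Theorem~\ref{thm:main} for each variable.
This costs $\cO(n+s)$ nodes and $\cO(sn)$ weights, and $n<|\Lambda|$. In the
last of these layers each factor $x_i^{\alpha_i}$ is spanned by one block, and
$f_\alpha(x_d)$ by at most $\nu_\alpha/s+1$ blocks, that is, by
$\cO(\nu_\alpha+s)$ nodes.

2) We have $4uv=(u+v)^2-(u-v)^2$. By Lemma~\ref{lem:block} with $j=0$, the
product $uv$ is therefore a linear combination of the $4s+4$ nodes
$\sigma_s(\pm(u+v+t_i))$ and $\sigma_s(\pm(u-v+t_i))$. Pad each term of
\eqref{eq:split} with factors $1$, supplied by biases, until it has
$2^{\lceil\log_2d\rceil}$ factors. Multiply the factors in pairs in
$\lceil\log_2d\rceil$ further hidden layers, and add the terms in the output
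layer. The term with index $\alpha$ uses $\cO(s)$ nodes, each with
$\cO(\nu_\alpha+s)$ incoming weights and at most one weight to the output.
Summing over $\alpha\in\Lambda'$ gives the stated bounds.
\end{proof}

\begin{remark}
For the tensor product space of degree $n$ we have $|\Lambda|=(n+1)|\Lambda'|$,
and for total degree $n$ we have $d|\Lambda|=(n+d)|\Lambda'|$. If $n\ge s$, then
$s|\Lambda'|\le d|\Lambda|$ in both cases. The network then has
$\cO(|\Lambda|)$ nodes and $\cO(s|\Lambda|)$ nonzero weights. These are the
bounds of \cite[Theorems~5 and~6]{LTY2}, with fewer than the
$d\lceil\log_s n\rceil+1$ hidden layers used there.
\end{remark}

\begin{remark}
For arbitrary $\Lambda$, both sizes are $\cO(|\Lambda|)$ if the constant may
also depend on $s$; we do not claim uniformity in $s$ here. If the largest degree
$D_i$ in each variable is at least $2$, there are at most
$\sum_i\lceil\log_sD_i\rceil$ hidden layers. Under this condition we recover
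\cite[Theorem~8]{LTY2} for fixed $s$ and $d$. Some condition is needed, since
$x_1\cdots x_d$ cannot be represented with one hidden layer when $d>s$.
\end{remark}

\section{Summary}

Multiplying the classical expansion of $x^r$ in shifted $s$-th powers by
$x^{sj}$ gives the identity \eqref{eq:key}. It shows that the block $B_j$ can be
computed from the block $B_{\lfloor j/s\rfloor}$ alone. Counting blocks by a
geometric series then proves the representation theorem of Li, Tang and Yu, with
explicit constants, minimal depth, and hidden layers shared by all polynomials
of degree at most $n$.

\end{document}
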